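# Saddle points of Hölder quasiconvex-quasiconcave functions from noisy quasi-subgradients alone, with almost optimal query complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study saddle point problems for quasiconvex-quasiconcave functions that satisfy the Hölder condition of order $p$ with modulus $L$. The only available information is a quasi-subgradient in each variable, so function values can be neither observed nor compared. On compact convex sets of diameter at most $D$, a recursive subgradient method finds a point with duality gap at most $\varepsilon$ using $(D(L/\varepsilon)^{1/p})^{2+o(1)}$ queries, in every dimension. With unit noisy quasi-subgradients of second moment at most $\sigma^2$, the same bound multiplied by $\sigma^2$ holds at any fixed confidence level. For $p\le1$ and $\sigma\ge2$, a lower bound shows that the exponent $2/p$ is optimal. A restarted version needs no knowledge of $L$, $p$ or $\sigma$ and allows unbounded sets. Whenever a saddle point exists, its values converge to the saddle value at the rate $k^{-p/2+o(1)}$ with probability 1. All bounds count oracle queries, not arithmetic operations.

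2020 *Mathematics Subject Classification.* 90C47, 90C26, 90C15, 65K05.

*Key words and phrases.* Saddle point problem; Quasi-subgradient; Duality gap; Stochastic oracle; Query complexity.

## 1. Introduction

Zero-sum games and Lagrangian duality both lead to the problem

$$\min_{x\in X}\max_{y\in Y}F(x,y), \tag{1.1}$$

where $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are nonempty, closed and convex. A saddle point is a pair $(x^*,y^*)\in X\times Y$ with $F(x^*,y)\le F^*\le F(x,y^*)$ on $X\times Y$, where $F^*=F(x^*,y^*)$. For Lipschitz convex-concave functions on bounded sets, averaged subgradient iterates have duality gap at most $\varepsilon$ after $O(\varepsilon^{-2})$ exact or stochastic steps; see Nedić and Ozdaglar [10] and Nemirovski et al. [11].

For minimization, much of this theory survives when convexity is weakened to quasiconvexity. The subgradient is then replaced by a unit normal to a level set, called a quasi-subgradient. Kiwiel [8], Konnov [9] and Hu, Li and Yu [5] analyzed deterministic methods, and stochastic ones appear in [4, 7]. Recently, Scheinberg and Xiong [14] studied minimization using only comparisons.

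Less is known for quasiconvex-quasiconcave functions, although Sion's theorem [15] provides a saddle point on compact sets. Zhang, Zhang and Sra [18] extended that theorem to geodesic spaces, but their rates require geodesic convexity-concavity. Yen and Muu [17] treated equilibrium problems whose bifunction is quasiconvex in its second argument. The bifunction $F(x',y)-F(x,y')$ of (1.1) need not have this property.

The closest work is that of Hu, Yang and Yu [6], who take simultaneous quasi-subgradient steps in $x$ and $y$. Under the Hölder condition and with constant stepsize $v$, they prove

$$\liminf_{k\to\infty}F(x_k,y_k)-L(v/2)^p\le F^*\le\limsup_{k\to\infty}F(x_k,y_k)+L(v/2)^p. \tag{1.2}$$

They also give versions for diminishing stepsizes and for noisy quasi-subgradients. Inequality (1.2) provides neither a rate nor an approximate saddle point. In fact, the duality gap of their iterates can stay bounded away from zero for every choice of stepsizes (Example 2.3).

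In this paper we keep the information used in [6] and change the method. Suppose that the Hölder condition holds and that $X,Y$ are compact with diameters at most $D$. Fix $p$ and let $\kappa_0=D(L/\varepsilon)^{1/p}$ be large. We reach duality gap $\varepsilon$ with

$$\kappa_0^2\exp\big(O((\log\kappa_0)^{1/2})\big)\qquad\text{or}\qquad\sigma^2\kappa_0^2\exp\big(O((\log\kappa_0)^{2/3})\big)$$

queries. The first bound is for exact quasi-subgradients (Theorem 3.6). The second is for noisy ones with second moment at most $\sigma^2$, at a fixed confidence level (Theorem 4.3). For $p\le1$ and $\sigma\ge2$, it is optimal up to the factor $\kappa_0^{o(1)}$ (Theorem 4.5). On possibly unbounded sets with a saddle point, a restarted method replaces (1.2) by

$$|F(x_k,y_k)-F^*|\le k^{-p/2+o(1)}\quad\text{with probability }1,$$

where $k$ counts noisy queries (Theorem 4.4). We know of no earlier duality gap bound for this class of functions with this oracle.

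There are two difficulties. First, quasiconvexity gives no Jensen inequality, so the usual averaging argument fails. Second, the oracle does not determine whether $F(x,y)$ is above or below a given level, even after infinitely many queries. Bisection on the value and selection of the best iterate are therefore unavailable. Nesting two minimization methods is a natural response, but it multiplies their costs.

We instead solve smaller games recursively and cover $X\times Y$ by product sets on which their solutions are good. The recursion is inspired by the algorithms of Barba et al. [1] and Sun, Zhang and Zhang [16] for unique sink orientations of finite grids, where only entries in a common row or column can be compared. Their partition into blocks is replaced here by adaptively chosen neighborhoods of affine subspaces. Obtaining orthogonal directions by optimizing over subspaces is a classical device [12], and reductions to small balls are used in convex minimization in [2].

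Section 2 contains the assumptions and the geometric tools. Section 3 presents the method and treats exact quasi-subgradients. Section 4 treats noisy ones and gives the lower bound.

## 2. Notation and preliminary results

Norms are Euclidean, and $\Pi_S$ is the projection onto a closed convex set $S$. The letter $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. For nonempty compact convex sets $P\subseteq X$ and $Q\subseteq Y$, put

$$\operatorname{Gap}_{P,Q}(\bar x,\bar y)=\max_{y\in Q}F(\bar x,y)-\min_{x\in P}F(x,\bar y).$$

Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$. A *section* of $F$ is either $f=F(\cdot,y)$ with $y\in Y$ and feasible set $Z=X$, or $f=-F(x,\cdot)$ with $x\in X$ and feasible set $Z=Y$. Throughout we make the assumption of [6], in its separate-variable form.

**(H)** There are $p,L>0$ such that every section $f$ is quasiconvex and satisfies $|f(u)-f(z)|\le L\|u-z\|^p$ for all $z\in Z$ and all $u$ in the ambient space.

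In particular, $F$ is continuous on $X\times Y$.

**Definition 2.1.** The quasi-subdifferential of $f$ at $z$ is

$$\partial f(z)=\{g:\langle g,u-z\rangle\le0\text{ whenever }f(u)<f(z)\}.$$

**Definition 2.2.** A *query* specifies a section $f$ and a point $z\in Z$.

(a) An *exact oracle* returns a unit vector in $\partial f(z)$.

(b) A *$\sigma$-noisy oracle* returns a random vector $\tilde g$ such that, conditionally on the past and on the query,

$$g:=\mathbf E\tilde g\in\partial f(z),\qquad\|g\|\ge1,\qquad\mathbf E\|\tilde g\|^2\le\sigma^2.$$

The choice of the quasi-subgradient may depend on the past. The unit noisy quasi-subgradients of [6] have $\|g\|=1$. The proof of [6, Lemma 4.2] also uses $\|\tilde g\|=1$, which we replace by the moment bound. Projections and centroids of explicitly described convex sets require no queries, and we assume that they are computed exactly.

**Example 2.3.** Let $X=Y=[-1,1]$ and $\operatorname{sgn}0=1$.

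(i) The functions $F_c=|x|-c|y|$ with $c>0$ share one exact oracle. The number $F_c(1,1)=1-c$ may lie on either side of the saddle value $0$.

(ii) For $F=xy$, the gap is $|x|+|y|$. The method of [6] moves to the projection of $(x-v\operatorname{sgn}y,\ y+v\operatorname{sgn}x)$. Before projection, this point has inner product $|x|+|y|$ with $(\operatorname{sgn}x,\operatorname{sgn}y)$, so its $\ell_1$ norm is at least $|x|+|y|$. If the projection moves it, one coordinate gets modulus 1. Starting from $(1,0)$, the gap is thus always at least 1, whatever the stepsizes.

The next lemma is a form of Konnov's inequality [9]; see also [6, Lemma 2.5].

**Lemma 2.4.** *Let $f$ be a section, $z,u\in Z$, $\delta>0$, and let $g\in\partial f(z)$ with $\|g\|\ge1$. If $\langle g,z-u\rangle\le\delta$, then $f(z)\le f(u)+L\delta^p$.*

*Proof.* For $t>\delta$, the point $w=u+tg/\|g\|$ satisfies $\langle g,w-z\rangle>0$. Hence $f(z)\le f(w)\le f(u)+Lt^p$. Let $t\downarrow\delta$. □

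We use three standard facts.

- If $S$ is closed and convex and $z_{t+1}=\Pi_S(z_t-\eta g_t)$, then expanding $\|z_{t+1}-u\|^2$ gives

$$\sum_{t=1}^N\langle g_t,z_t-u\rangle\le\frac{\|z_1-u\|^2}{2\eta}+\frac\eta2\sum_{t=1}^N\|g_t\|^2\qquad(u\in S). \tag{2.1}$$

- By Sion's theorem [15], $\min_P\max_QF=\max_Q\min_PF$ for nonempty compact convex $P\subseteq X$ and $Q\subseteq Y$.
- By Grünbaum's theorem [3] and separation, if a bounded convex set $K$ has positive volume, then a convex subset omitting its centroid has volume at most $(1-1/e)\operatorname{vol}K$.

The next two lemmas describe how subproblems are chosen. The first makes a set thinner, at the price of a few additional long directions.

**Lemma 2.5.** *Let a compact convex set $P$ lie within distance $\rho>0$ of an affine subspace $A$ that meets $P$, and let $r\ge2$ be an integer. One can choose affine subspaces $A=A_1\subseteq A_2\subseteq\cdots$ with $\dim A_i\le\dim A+i-1$, where $A_i$ depends only on $E_1,\dots,E_{i-1}$, so that the following holds. Put*

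$$P_i=\{x\in P:\operatorname{dist}(x,A_i)\le\rho/r\}.$$

*For any choice of convex sets $E_i\subseteq P\setminus P_i$, each point of $P$ belongs to $E_i$ for at most $r^2$ indices $i$.*

*Proof.* Fix $c\in A\cap P$. If $E_i$ is empty, let $A_{i+1}=A_i$. Otherwise, project $E_i-c$ onto $(A_i-c)^\perp$, and let $w_i$ be the point of least norm in the closure of this convex set. Then $\|w_i\|\ge\rho/r$. By the optimality condition for $w_i$, the vector $e_i=w_i/\|w_i\|$ satisfies

$$\langle e_i,x-c\rangle\ge\rho/r\qquad(x\in E_i).$$

Let $A_{i+1}=A_i+\mathbb Re_i$. The vectors $e_i$ are orthonormal and orthogonal to $A-c$. Thus $\sum_i\langle e_i,x-c\rangle^2\le\operatorname{dist}(x,A)^2\le\rho^2$ on $P$, which proves the claim. □

The second lemma is a center of gravity argument that removes the long directions.

**Lemma 2.6.** *Let $K_1$ be a convex set of diameter at most $R$, lying within distance $\rho>0$ of an affine subspace $A$ of dimension at most $d$. For each nonempty $K_i$ one can choose a closed ball $U_i$ of radius $2\rho$ that meets $K_i$, so that the following holds. For any choice of convex sets $K_{i+1}\subseteq K_i\setminus U_i$, at most $1+3d\log(1+R/\rho)$ of the sets $K_i$ are nonempty.*

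*Proof.* If $A$ is a point, center $U_1$ there. Otherwise, center $U_i$ at the centroid $u_i$ of

$$G_i=\{u\in A:\|u-\Pi_Ax\|\le\rho\text{ for some }x\in K_i\},$$

with volume taken in $A$. Any $x\in K_i$ with $\|u_i-\Pi_Ax\|\le\rho$ lies in $U_i$. Hence $U_i$ meets $K_i$, and $u_i\notin G_{i+1}$. Grünbaum's theorem gives $\operatorname{vol}G_{i+1}\le e^{-1/3}\operatorname{vol}G_i$. The set $G_1$ lies in a ball of $A$ of radius $R+\rho$, while a nonempty $G_i$ contains one of radius $\rho$. Therefore $e^{(i-1)/3}\le(1+R/\rho)^d$ whenever $K_i\ne\emptyset$. □

## 3. Recursive subgradient method for saddle point problem

In this section we present the method, derive its basic inequality, and count its queries to an exact oracle. Let $X,Y$ be compact with diameters at most $D$. Fix $\kappa\ge4$ and put

$$\delta=D/\kappa,\qquad\omega=L\delta^p,\qquad\ell=\lceil\log_2\kappa\rceil.$$

The sets denoted by $P,Q,S$ are always nonempty, compact and convex.

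**Definition 3.1.** Let $\varphi$ be continuous on $P$ and let $S\subseteq P$. A *$\zeta$-cut of $\varphi$ along $S$* is a convex, possibly empty, set $E\subseteq P\setminus S$ such that $\varphi\ge\min_S\varphi-\zeta$ on $P\setminus E$. When $S=\{z\}$, we call it a cut *at* $z$.

The method uses the oracle only through two subroutines, each acting on a single section $f$.

- $\mathrm{Cut}(f,S,P)$ always returns a convex subset of $P\setminus S$. The call is *correct* if this set is an $\omega$-cut of $f$ along $S$.
- $\mathrm{Min}(f,P)$ always returns a point $z\in P$. The call is *correct* if $f(z)\le\min_Pf+\mu\omega$.

The number $\mu\ge1$ depends on the implementation, given in Lemma 3.5 and in Algorithm 4.1.

**Algorithm 3.1.** Select integers $r\ge2$ and $J\ge1$ with $M:=r^J/4>1$. Put

$$R_b=DM^{-b},\qquad B=\min\{b\in\mathbb N:R_b\le\delta\},\qquad q=\lceil1+6r^2J\log(1+r^J)\rceil.$$

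Return $\mathrm{Solve}(X,Y,0,0)$. For $0\le j\le J+1$, the procedure $\mathrm{Solve}(P,Q,b,j)$ is defined below, with the index $(b,J+2)$ read as $(b+1,0)$.

*Step 0.* If $b=B$, return any point of $P\times Q$. Otherwise put $\rho=R_br^{-\min\{j,J\}}$. If $j=0$, let the affine subspaces $A$ and $A'$ be single points of $P$ and $Q$. If $j>0$, they are supplied by the parent call.

*Step 1.* In rounds $i=1,2,\dots$, choose $P_i\subseteq P$ and $Q_i\subseteq Q$ and compute

$$(x_i,y_i)=\mathrm{Solve}(P_i,Q_i,b,j+1),$$
$$E_i=\mathrm{Cut}(F(\cdot,y_i),P_i,P),\qquad E_i'=\mathrm{Cut}(-F(x_i,\cdot),Q_i,Q).$$

The sets are chosen as follows.

(a) If $j<J$, perform $2r^2+1$ rounds. Choose $P_i$ and $Q_i$ by Lemma 2.5, applied to $(P,A)$ with the sets $E_i$ and to $(Q,A')$ with the sets $E_i'$. Pass on the subspaces $A_i,A_i'$.

(b) If $j=J$, continue while $K_i=P\cap E_1\cap\dots\cap E_{i-1}$ is nonempty. Take $P_i=P\cap U_i$, with $U_i$ from Lemma 2.6, and $Q_i=Q$. Pass on $A,A'$.

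(c) If $j=J+1$, proceed as in (b) with the two variables interchanged.

*Step 2.* Return the point obtained from the pairs $(x_i,y_i)$ by Lemma 3.3 below.

We first show that cuts can replace comparisons when one needs a point almost as good as the best in a list.

**Lemma 3.2.** *Let $\operatorname{diam}P\le D$, and let $\varphi$ be continuous on $P$ with $|\varphi(u)-\varphi(u')|\le\omega$ whenever $\|u-u'\|\le\delta$. Given $z_1,\dots,z_T\in P$, at most $(T-1)\ell$ $\zeta$-cuts at points suffice to find $z\in P$ with*

$$\varphi(z)\le\min_t\varphi(z_t)+\lceil\log_2T\rceil(\zeta+\omega).$$

*Proof.* Consider two points $a,a'$ and start with $u=a$, $u'=a'$. We maintain

$$\varphi(u)\le\varphi(a)+\zeta,\qquad\varphi(u')\le\varphi(a')+\zeta.$$

Take a cut $E$ at $w=(u+u')/2\in[a,a']$. Since $E$ is convex and omits $w$, it omits $a$ or $a'$. If it omits $a$, then $\varphi(w)\le\varphi(a)+\zeta$, and we replace $u$ by $w$. Otherwise we replace $u'$ by $w$. After $\ell$ steps $\|u-u'\|\le\delta$, so $\varphi(u)\le\min\{\varphi(a),\varphi(a')\}+\zeta+\omega$. For $T$ points, apply this operation along a balanced binary tree. □

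The next lemma takes the place of averaging. Put

$$\theta=\big(1+\lceil\log_2(2q\ell)\rceil\big)(\mu+2)\omega.$$

**Lemma 3.3.** *Given at most $q$ pairs $(x_i,y_i)\in P\times Q$, one can compute $(\bar x,\bar y)\in P\times Q$ with at most $16q\ell^2$ subroutine calls, each with last argument $P$ or $Q$. If these calls are correct, then*

$$\operatorname{Gap}_{P,Q}(\bar x,\bar y)\le\max_{(x,y)\in P\times Q}\ \min_i\,[F(x_i,y)-F(x,y_i)]+2\theta.$$

*Proof.* The function $\varphi(x)=\max_QF(x,\cdot)$ satisfies the hypothesis of Lemma 3.2. For $z\in P$, compute $y=\mathrm{Min}(-F(z,\cdot),Q)$ and $E=\mathrm{Cut}(F(\cdot,y),\{z\},P)$. For $u\in P\setminus E$ we have

$$\varphi(u)\ge F(u,y)\ge F(z,y)-\omega\ge\varphi(z)-(\mu+1)\omega.$$

Thus two calls give a $\zeta$-cut of $\varphi$ at $z$, with $\zeta=(\mu+1)\omega$.

Let $K$ be the convex hull of the $x_i$, of dimension $d<q$. If $d=0$, let $\bar x=x_1$. Otherwise start with $K_1=K$, take a cut at the centroid $z_t$ of $K_t$, and intersect it with $K_t$ to obtain $K_{t+1}$. Stop after $2q\ell$ steps, or earlier if the $d$-dimensional volume vanishes. As $(1-1/e)^2<1/2$, the final volume is less than $\kappa^{-d}\operatorname{vol}K$.

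Let $z^*$ minimize $\varphi$ on $K$. By comparison of volumes, some point $u\in z^*+\kappa^{-1}(K-z^*)$ was removed, say at step $t$. Since $\|u-z^*\|\le\delta$,

$$\varphi(z_t)\le\varphi(u)+\zeta\le\min_K\varphi+\omega+\zeta.$$

Lemma 3.2, applied to the centroids, gives $\bar x$ with $\varphi(\bar x)\le\min_K\varphi+\theta$. At most $4q\ell^2$ cuts of $\varphi$ have been used. Sion's theorem on $K\times Q$ now yields

$$\max_QF(\bar x,\cdot)\le\max_{y\in Q}\min_{x\in K}F(x,y)+\theta\le\max_{y\in Q}\min_iF(x_i,y)+\theta.$$

The symmetric construction gives $\bar y$ with $\min_PF(\cdot,\bar y)\ge\min_{x\in P}\max_iF(x,y_i)-\theta$. Subtracting proves the lemma. □

We can now prove the basic inequality. Its main feature is that errors add up along the recursion and are never multiplied.

**Lemma 3.4.** *The following assertions hold for Algorithm 3.1.*

(i) *Consider a call of Solve with $b<B$, whether or not the subroutine calls are correct. Then $P,Q$ have diameters at most $R_b$ and lie within distance $\rho$ of $A,A'$, respectively. These subspaces have dimensions at most $2r^2\min\{j,J\}$. The call has at most $q$ rounds and itself makes at most $18q\ell^2$ calls of Cut and Min.*

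(ii) *If all subroutine calls are correct, the output satisfies*

$$\operatorname{Gap}_{X,Y}(\bar x,\bar y)\le C\,BJ\mu\log(q\ell)\,\omega. \tag{3.1}$$

*Proof.* (i) We use induction along the recursion, with the additional claim that $A$ meets $P$ and $A'$ meets $Q$ when $j\le J$. In case (a), the distance bound is divided by $r$ and the dimensions grow by at most $2r^2$. Moreover, $P_i\supseteq A\cap P$ and $Q_i\supseteq A'\cap Q$.

In cases (b) and (c), Lemma 2.6 shows that the new sets are nonempty and that there are at most $q$ rounds. After these two levels, both diameters are at most $4R_br^{-J}=R_{b+1}$. Finally, $2r^2+1\le q$, and the number of subroutine calls is at most $2q+16q\ell^2$.

(ii) We claim that in every call with $b<B$,

$$P\times Q=\bigcup_i\,(P\setminus E_i)\times(Q\setminus E_i'). \tag{3.2}$$

In case (a), a given $x$ lies in $E_i$ in at most $r^2$ rounds, and a given $y$ lies in $E_i'$ in at most $r^2$ rounds. So one of the $2r^2+1$ rounds covers $(x,y)$. In case (b), every $E_i'$ is empty and $\bigcap_iE_i=\emptyset$. Case (c) is symmetric.

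If $x\in P\setminus E_i$ and $y\in Q\setminus E_i'$, correctness of the two cuts gives

$$F(x_i,y)-F(x,y_i)\le\operatorname{Gap}_{P_i,Q_i}(x_i,y_i)+2\omega.$$

By (3.2) and Lemma 3.3, the gap of a call exceeds the largest gap of its children by at most $2\omega+2\theta$. When $b=B$, both diameters are at most $\delta$, so the gap is at most $2\omega$. The depth of the recursion is $B(J+2)$, and (3.1) follows. □

With an exact oracle, the cost of the subroutines is governed by the thickness $\rho$.

**Lemma 3.5.** *With an exact oracle, each subroutine call in Algorithm 3.1 can be carried out correctly with $O(q\ell(1+\rho^2/\delta^2))$ queries, and with $\mu=O(\log(q\kappa))$.*

*Proof.* Consider $\mathrm{Cut}(f,S,P)$. We query points $z_t\in S$, receive unit vectors $g_t$, and maintain the convex set

$$E=\{u\in P:\langle g_t,z_t-u\rangle>\delta\text{ for every query }t\text{ so far}\}.$$

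By Lemma 2.4,

$$f\ge\min_tf(z_t)-\omega\quad\text{on }P\setminus E. \tag{3.3}$$

Apply Lemma 2.6 to the successive sets $S\cap E$. For each ball $U$ that it provides, run $N=\lceil16\rho^2/\delta^2\rceil$ projected quasi-subgradient steps on $S\cap U$, with stepsize $4\rho/\sqrt N$. By (2.1), for every $u\in S\cap U$ the average of $\langle g_t,z_t-u\rangle$ over this run is at most $4\rho/\sqrt N\le\delta$. Thus the updated set $S\cap E$ misses $U$. By Lemmas 2.6 and 3.4(i), $S\cap E$ is empty after at most $q$ balls. Then $E$ is the required cut, by (3.3).

For $\mathrm{Min}(f,P)$, run this procedure with $S=P$. By (3.3), one of the at most $qN\le17q\kappa^2$ queried points has value at most $\min_Pf+\omega$. Apply Lemma 3.2 to these points. A single query at $z$ provides the $\omega$-cut $\{u\in P:\langle g,z-u\rangle>\delta\}$. This gives the stated cost, with $\mu=1+2\lceil\log_2(17q\kappa^2)\rceil$. □

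**Theorem 3.6.** *Assume* (H), *let $X,Y$ be compact with diameters at most $D$, and let $\kappa\ge4$. Put $s=\lceil\sqrt{\ell+2}\,\rceil$, $r=2^s$ and $J=s$. With an exact oracle, Algorithm 3.1 makes at most $\kappa^2\exp(C\sqrt{\log\kappa})$ queries and returns a point with*

$$\operatorname{Gap}_{X,Y}(\bar x,\bar y)\le CL(D/\kappa)^p\log^2\kappa.$$

*Proof.* Here $M=2^{s^2-2}\ge\kappa$, so $B=1$. Also $q=2^{O(s)}$ and $\mu=O(\ell)$. The gap bound follows from (3.1).

There are at most $(3r^2)^j$ calls of Solve at level $j\le J$, and at most $q(3r^2)^J$ at level $J+1$. By Lemmas 3.4(i) and 3.5, the number of queries is at most

$$2^{O(s)}\sum_{j=0}^J(3r^2)^j\big(1+\kappa^2r^{-2j}\big)\le2^{O(s)}(r^{2J}+\kappa^2).$$

Since $(s-1)^2<\ell+2$, we have $r^J=2^{s^2}\le\kappa\,2^{O(s)}$. This completes the proof. □

## 4. Stochastic subgradient method

Under noise, the cost of our subroutines depends on the diameter $R_b$ and no longer on the thickness $\rho$. We therefore reduce the diameter in several stages, by taking $M$ much smaller than $\kappa$. The recursion itself is unchanged.

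**Algorithm 4.1.** Select an integer $\lambda\ge2$ and run Algorithm 3.1 with the following subroutines. Here $R=R_b>\delta$ is the diameter bound of the calling procedure, and $\tilde g_t$ is the reply of the oracle at $z_t$.

$\mathrm{Cut}(f,S,P)$. Put

$$N=\lceil64\lambda\sigma^2R^2/\delta^2\rceil,\qquad\eta=\frac R{\sigma\sqrt N},\qquad\tau=\frac{4\sigma^2R}\delta.$$

Starting from $z_1\in S$, compute $\hat g_t=\tilde g_t\mathbf 1_{\{\|\tilde g_t\|\le\tau\}}$ and $z_{t+1}=\Pi_S(z_t-\eta\hat g_t)$ for $t\le N$. Return

$$E=\{u\in P:\hat a(u)>\max_S\hat a\},\qquad\text{where }\ \hat a(u)=\frac1N\sum_{t=1}^N\langle\hat g_t,z_t-u\rangle.$$

$\mathrm{Min}(f,P)$. Put $N_0=\lceil9\sigma^2R^2/\delta^2\rceil$ and $\eta_0=R/(\sigma\sqrt{N_0})$. Starting from $z_1\in P$, iterate $z_{t+1}=\Pi_P(z_t-\eta_0\tilde g_t)$ and keep one of $z_1,\dots,z_{N_0}$, chosen uniformly at random. Do this $\lambda$ times. Combine the kept points by Lemma 3.2, using $\mathrm{Cut}(f,\{z\},P)$ for the cuts.

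We need the Bernstein form of an inequality of Pinelis [13, Theorem 3.4].

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_N$ be martingale differences in a Euclidean space, with $\|\xi_t\|\le c$ and conditional second moments at most $\sigma^2$. Then, for $h>0$,*

$$\mathbf P\Big(\Big\|\sum_t\xi_t\Big\|\ge h\Big)\le2\exp\Big(-\frac{h^2}{2N\sigma^2+2ch/3}\Big).$$

**Lemma 4.2.** *With a $\sigma$-noisy oracle, each subroutine call in Algorithm 4.1 makes $O(\lambda^2\ell\sigma^2R^2/\delta^2)$ queries. Conditionally on the past, it is correct with probability at least $1-6\lambda\ell e^{-\lambda}$.*

*Proof.* A call of Cut makes $N$ queries, and a call of Min makes at most $\lambda N_0+\lambda\ell N$. This gives the cost. Write $\mathbf E_t$ for the expectation conditional on everything before the $t$th reply, and let $g_t=\mathbf E_t\tilde g_t$.

Consider Cut. Since $\hat a$ is affine, $E$ is always convex and disjoint from $S$. From $e^w\le1+2w$ on $[0,1]$ we get $\mathbf E_t\exp(\|\hat g_t\|^2/\tau^2)\le\exp(2\sigma^2/\tau^2)$. By Markov's inequality, with probability at least $1-e^{-\lambda}$,

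$$\sum_t\|\hat g_t\|^2\le2N\sigma^2+\lambda\tau^2\le3N\sigma^2.$$

In that case (2.1) gives

$$\max_S\hat a\le2R\sigma/\sqrt N\le\delta/4. \tag{4.1}$$

The bias caused by truncation satisfies

$$\|g_t-\mathbf E_t\hat g_t\|\le\sigma^2/\tau=\delta/(4R). \tag{4.2}$$

Put $\xi_t=\hat g_t-\mathbf E_t\hat g_t$. Apply Lemma 4.1 to $\xi_t$ and to $\langle\xi_t,z_t-z_1\rangle/R$, with $c=2\tau$ and $h=N\delta/(4R)$. The fraction in the exponent equals $3N\delta^2/(160\sigma^2R^2)\ge\lambda$. Hence, with probability at least $1-4e^{-\lambda}$, all $u\in P$ satisfy

$$\frac1N\Big|\sum_t\langle\xi_t,z_t-u\rangle\Big|\le\frac1N\Big|\sum_t\langle\xi_t,z_t-z_1\rangle\Big|+\frac RN\Big\|\sum_t\xi_t\Big\|\le\frac\delta2. \tag{4.3}$$

By (4.1)–(4.3), every $u\in P\setminus E$ has $N^{-1}\sum_t\langle g_t,z_t-u\rangle\le\delta$. One of the terms is then at most $\delta$, and Lemma 2.4 gives $f(u)\ge\min_Sf-\omega$. So Cut fails with probability at most $5e^{-\lambda}$.

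Now consider one run inside Min. Let $z_t^*$ be the projection of $z_t$ onto the compact convex set $\arg\min_Pf$, and put $\Delta_t=\langle g_t,z_t-z_t^*\rangle$. Either $z_t=z_t^*$ or $f(z_t^*)<f(z_t)$, so $\Delta_t\ge0$. Moreover,

$$\mathbf E_t\|z_{t+1}-z_{t+1}^*\|^2\le\mathbf E_t\|z_{t+1}-z_t^*\|^2\le\|z_t-z_t^*\|^2-2\eta_0\Delta_t+\eta_0^2\sigma^2.$$

Summation gives $N_0^{-1}\sum_t\mathbf E\Delta_t\le R\sigma/\sqrt{N_0}\le\delta/3$. By Markov's inequality and Lemma 2.4, the kept point has value at most $\min_Pf+\omega$ with conditional probability at least $2/3$. All $\lambda$ runs fail with probability at most $3^{-\lambda}$.

If one run succeeds and the at most $\lambda\ell$ cuts are correct, Lemma 3.2 shows that Min is correct with $\mu=1+2\lceil\log_2\lambda\rceil$. A union bound completes the proof. □

We arrive at the main result.

**Theorem 4.3.** *Assume* (H), *let $X,Y$ be compact with diameters at most $D$, and let $\kappa\ge4$ and $0<\beta\le1/2$. Put $s=\lceil\ell^{1/3}\rceil$, $r=2^s$, $J=s+1$ and $\lambda=\lceil C_0\log(\kappa/\beta)\rceil$, where $C_0$ is a sufficiently large absolute constant. With a $\sigma$-noisy oracle, Algorithm 4.1 makes at most*

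$$\sigma^2\kappa^2\exp\big(C(\log\kappa)^{2/3}\big)\log^2(1/\beta)$$

*queries. With probability at least $1-\beta$, its output satisfies*

$$\operatorname{Gap}_{X,Y}(\bar x,\bar y)\le CL(D/\kappa)^p\,\log\kappa\,\log\log(\kappa/\beta).$$

*Proof.* We have $M=2^{s^2+s-2}\ge2^{s^2}$, so $B\le s$. Also $q=2^{O(s)}$. The product of the numbers of rounds over the levels $j=0,\dots,J+1$ is at most

$$W:=q^2(3r^2)^J=16q^23^JM^2=2^{O(s)}M^2.$$

Thus at most $(J+2)W^{b+1}$ calls of Solve have first index $b<B$. By Lemmas 3.4(i) and 4.2, the number of queries is at most

$$C\sum_{b=0}^{B-1}(J+2)W^{b+1}\,q\ell^3\lambda^2\sigma^2\kappa^2M^{-2b}\le\lambda^2\sigma^2\kappa^2M^2\,2^{O(sB)}\le\lambda^2\sigma^2\kappa^2\,2^{O(s^2)}.$$

Since $\lambda=O(\ell\log(1/\beta))$, this is the stated bound.

The total number of subroutine calls is $2^{O(s^3)}=\kappa^{O(1)}$. For large $C_0$, Lemma 4.2 and a union bound show that all of them are correct with probability at least $1-\beta$. Then (3.1) applies, with $BJ\log(q\ell)=O(s^3)=O(\log\kappa)$ and $\mu=O(\log\lambda)$. □

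Restarting removes the need for bounded sets and for known constants. Let $X,Y$ now be merely closed and convex, and fix $(x_0,y_0)\in X\times Y$. In stage $j=1,2,\dots$, run the method of Theorem 4.3 on

$$X_j=\{x\in X:\|x-x_0\|\le j\},\qquad Y_j=\{y\in Y:\|y-y_0\|\le j\},$$

with $D=2j$, $\kappa=2^{j+1}$, $\beta=2^{-j}$, and $j$ in place of $\sigma$. Let $(x_k,y_k)$ be the output of the last stage completed within $k$ queries, or $(x_0,y_0)$ if there is none.

**Theorem 4.4.** *Assume* (H), *and let the oracle be $\sigma$-noisy for some finite $\sigma$. The following assertions hold with probability 1.*

(i) *For all nonempty compact convex $P\subseteq X$ and $Q\subseteq Y$, we have $\operatorname{Gap}_{P,Q}(x_k,y_k)\le k^{-p/2+o(1)}$.*

(ii) *If a saddle point exists, then $|F(x_k,y_k)-F^*|\le k^{-p/2+o(1)}$.*

(iii) *Every cluster point of $\{(x_k,y_k)\}$ is a saddle point. If $X,Y$ are bounded, the distance from $(x_k,y_k)$ to the set of saddle points tends to zero.*

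*Proof.* Stage $j$ makes at most $4^{j+o(j)}$ queries, whatever the replies. So the last completed stage $j=j(k)$ satisfies $j\ge(\frac12-o(1))\log_2k$. Theorem 4.3 applies once $j\ge\sigma$. By the Borel–Cantelli lemma, with probability 1,

$$\operatorname{Gap}_{X_j,Y_j}(x_k,y_k)\le2^{-pj+o(j)}\le k^{-p/2+o(1)}.$$

Eventually $X_j\times Y_j$ contains $P\times Q$, which gives (i).

Once $X_j\times Y_j$ contains $(x^*,y^*)$, both $F(x_k,y_k)$ and $F^*$ lie between $\min_{X_j}F(\cdot,y_k)$ and $\max_{Y_j}F(x_k,\cdot)$. This gives (ii).

By (i) and continuity, a cluster point $(\bar x,\bar y)$ satisfies $F(\bar x,y)\le F(x,\bar y)$ for all $(x,y)\in X\times Y$. It is therefore a saddle point. The last claim follows by compactness. □

Finally, the standard two-point testing argument shows that the exponent cannot be improved.

**Theorem 4.5.** *Let $0<p\le1$, $\sigma\ge2$ and $0<\varepsilon\le L(D/8)^p$. Suppose that a possibly randomized method makes at most $N$ queries and achieves gap at most $\varepsilon$ with probability at least $3/4$, for every $\sigma$-noisy oracle of every problem satisfying* (H) *on compact sets of diameter at most $D$. Then*

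$$N\ge\frac{\sigma^2D^2}{512}\Big(\frac L\varepsilon\Big)^{2/p}.$$

*Proof.* Put $\gamma=4(\varepsilon/L)^{1/p}/D\le1/2$ and $t=2\gamma/\sigma\le1/2$. Let $X=[-D/2,D/2]\times\{0\}\subseteq\mathbb R^2$ and $Y=\{0\}\subseteq\mathbb R$. For $\nu=\pm1$, define

$$a_\nu=\big(\nu\gamma,\sqrt{1-\gamma^2}\big),\qquad F_\nu(x,y)=L\max\{\langle a_\nu,x\rangle+\gamma D/2,\,0\}^p.$$

Then (H) holds, and $a_\nu$ is a unit quasi-subgradient in $x$ at every point. For queries in $x$, return $(\sigma\xi/2,\sqrt{1-\gamma^2})$, where $\xi$ is an independent random sign of mean $\nu t$. For queries in $y$, return $1$. This oracle is $\sigma$-noisy.

The gap at $x=(x^1,0)$ is $L\gamma^p(\nu x^1+D/2)^p$. It is at most $\varepsilon$ only if $\nu x^1\le-D/4$. The method therefore identifies $\nu$ with probability at least $3/4$, so the two laws of $N$ signs have total variation distance at least $1/2$.

The relative entropy for one sign is $t\log\frac{1+t}{1-t}\le4t^2$. Pinsker's inequality gives $1/2\le\sqrt{2Nt^2}$, which is the claimed bound. □

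**Remark 4.6.** Fix $p$ and $\beta$, and let $\kappa_0=D(L/\varepsilon)^{1/p}$ be large. With $\kappa=\kappa_0(\log\kappa_0)^{3/p}$, the gap bounds in Theorems 3.6 and 4.3 are at most $\varepsilon$. This gives the query bounds stated in the introduction, with constants depending on $p$ and $\beta$. For $p\le1$, $\sigma\ge2$ and $\beta=1/4$, the optimal dimension-free number of noisy queries is thus $\sigma^2\kappa_0^{2+o(1)}$.

## 5. Conclusion and future work

Under the Hölder condition, quasi-subgradients suffice to compute approximate saddle points of quasiconvex-quasiconcave functions on compact convex sets. The number of queries is $\varepsilon^{-2/p-o(1)}$ in every dimension, even with noise of bounded second moment. For $p\le1$ and $\sigma\ge2$, the exponent is optimal.

We do not know whether the subpolynomial factors can be replaced by logarithms or constants. The method also uses exact projections and centroids, and we have not bounded their arithmetic cost. Finally, when the saddle point is not unique, Theorem 4.4 leaves open whether the iterates can be made to converge to a single point.

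## References

[1] L. Barba, M. Milatz, J. Nummenpalo and A. Thomas, *Deterministic algorithms for unique sink orientations of grids*, COCOON 2016, Lecture Notes in Comput. Sci. **9797**, 357–369.

[2] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, *Acceleration with a ball optimization oracle*, Adv. Neural Inf. Process. Syst. **33** (2020).

[3] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. **10** (1960), 1257–1261.

[4] E. Hazan, K. Y. Levy and S. Shalev-Shwartz, *Beyond convexity: stochastic quasi-convex optimization*, arXiv:1507.02030.

[5] Y. Hu, J. Li and C. K. W. Yu, *Convergence rates of subgradient methods for quasi-convex optimization problems*, arXiv:1910.10879.

[6] Y. Hu, X. Yang and C. K. W. Yu, *Subgradient methods for saddle point problems of quasiconvex optimization*, Pure Appl. Funct. Anal. **2** (2017).

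[7] Y. Hu, C. K. W. Yu and C. Li, *Stochastic subgradient method for quasi-convex optimization problems*, J. Nonlinear Convex Anal. **17** (2016), 711–724.

[8] K. C. Kiwiel, *Convergence and efficiency of subgradient methods for quasiconvex minimization*, Math. Program. **90** (2001), 1–25.

[9] I. V. Konnov, *On convergence properties of a subgradient method*, Optim. Methods Softw. **18** (2003), 53–62.

[10] A. Nedić and A. Ozdaglar, *Subgradient methods for saddle-point problems*, J. Optim. Theory Appl. **142** (2009), 205–228.

[11] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim. **19** (2009), 1574–1609.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. **22** (1994), 1679–1706.

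[14] K. Scheinberg and Z. Xiong, *Function-free optimization via comparison oracles*, arXiv:2604.26867.

[15] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

[16] X. Sun, J. Zhang and Z. Zhang, *A linear algorithm for finding the sink of unique sink orientations on grids*, arXiv:1709.08436.

[17] L. H. Yen and L. D. Muu, *A subgradient method for equilibrium problems involving quasiconvex bifunctions*, arXiv:1911.00181.

[18] P. Zhang, J. Zhang and S. Sra, *Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm*, arXiv:2202.06950.
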